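\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\MaxSAT}{\textsc{Max SAT}}
\newcommand{\MaxrSAT}{\textsc{Max}~$r$-\textsc{SAT}}
\newcommand{\MaxCSP}{\textsc{Max 2-CSP}}
\newcommand{\Merge}{\texttt{Merge}}
\newcommand{\Peel}{\texttt{Peel}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Est}{Est}

\title{Logarithmic-Space Approximation Schemes for Planar and Minor-Free Max SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logarithmic-Space Schemes for Minor-Free Max SAT}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \MaxSAT{} problem asks for an assignment that maximizes the total weight of the satisfied clauses of a CNF formula. For unweighted formulas with $n$ variables, at most $r$ literals per clause and a planar incidence graph, [Biswas and Raman, 2021] compute $(1-\eps)$-approximate assignments in time $n^{O(r/\eps)}$ with $O(\max\{\sqrt n\log n,(r/\eps)\log^2 n\})$ bits of space.

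We show that logarithmic space suffices for every fixed $\eps$. On inputs of length $N$, our deterministic scheme uses $O(\log N)+\poly(1/\eps)$ bits of space and time $2^{\poly(1/\eps)}N^{O(1)}$. It allows clause weights and clauses of any length, and it applies whenever the incidence graph excludes a fixed minor. The degree of the polynomial in $1/\eps$ depends on the minor, while the constant multiplying $\log N$ is absolute.

The main ingredient is an algorithm with the same space bound that deletes an $\eps$-fraction of the edges of a minor-free multigraph and outputs an elimination forest of depth $\poly(1/\eps)$ for what remains.
\end{abstract}

\section{Introduction, Motivation and Results}
Many NP-hard problems have polynomial-time approximation schemes on planar inputs. The usual route is Baker's method~\cite{Baker}: compute BFS layers, discard a few of them, and solve the rest exactly. When memory is scarce, the first step is the costly one. Biswas and Raman~\cite[Theorem~3]{BR} followed this route for \textsc{Planar} \MaxrSAT{} and obtained $(1-\eps)$-approximate assignments in time $n^{O(r/\eps)}$ and space $O(\max\{\sqrt n\log n,(r/\eps)\log^2n\})$, where $n$ is the number of variables. The first term in the space bound pays for the BFS, and the second for a recursion over a tree decomposition. In this paper, we replace both by a logarithmic term and a term that depends only on $\eps$.

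An instance of \MaxSAT{} is a list of clauses with nonnegative integer weights, written in binary. An assignment is $(1-\eps)$-approximate if the weight it satisfies is at least $1-\eps$ times the maximum. In \MaxrSAT{}, clauses have at most $r$ literals. The \emph{incidence graph} joins each clause to its variables. We call a formula planar, or $K_h$-minor-free, if its incidence graph has that property. Planar formulas are $K_5$-minor-free, and a graph that excludes some $h$-vertex minor excludes $K_h$.

\subsubsection*{The Model.}
As in~\cite{BR}, the input is read-only and can be accessed in any order, the output is write-only, and space means bits of working memory. All our algorithms are deterministic. The length of the input is $N$. For unweighted planar formulas without repetitions, $N=n^{O(1)}$, because no three variables occur together in three clauses.

\subsubsection*{Related Work.}
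A polynomial-time scheme for planar \MaxSAT{} was given by Khanna and Motwani~\cite{KM}. Datta and Kulkarni~\cite{DK} combined Baker's method with logarithmic-space algorithms for bounded treewidth~\cite{EJT} to obtain a $\mathsf{UL}\cap\mathsf{coUL}$ scheme for planar \textsc{Max Cut}. Computing the layers by Savitch's algorithm~\cite{Savitch} makes such schemes deterministic, with $O(\log^2N)$ space for fixed $\eps$ but superpolynomial time. Biswas and Meintrup~\cite{BM} gave polynomial-time schemes for planar \textsc{Vertex Cover} and \textsc{Dominating Set}, whose space bounds again contain a $\sqrt n\log n$ term.

It is known that deleting an $\eps$-fraction of the weight can reduce treedepth to $\poly(1/\eps)$. See Dvo\v{r}\'ak and Sereni~\cite{DS} for planar graphs and Hodor et al.~\cite[Theorem~9.1]{HLMR} for minor-free graphs. Their exponents are much better than ours. Our contribution is a construction that can be carried out in small space.

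We build on several earlier ideas. Clustering by contracting heavy stars is due to Czygrinow et al.~\cite{CHW}, and a version with coin tosses appears in Levi and Ron~\cite{LR}. Chang~\cite{Chang} skips light links during contraction to retain conductance $2^{-O(\log^2(1/\eps))}$; Lemma~\ref{lem:phase} is a variant with a polynomial bound. Chang and Su~\cite{CS} exploit the high-degree vertex that a minor-free cluster of large conductance must contain. We replace vertices by expanders as in Reingold's connectivity algorithm~\cite{Reingold}, and round after a random shift as Saks and Zhou do~\cite{SZ}. Small-space recursion over elimination forests was studied by Pilipczuk and Wrochna~\cite{PW}.

\subsubsection*{Results.}
Fix $h$. We write $\poly(1/\eps)$ for a quantity bounded by $(2/\eps)^{C}$, where $C$ depends only on $h$. Constants hidden by $O(\cdot)$ are absolute.
\begin{itemize}
\item For $K_h$-minor-free multigraphs (Section~\ref{sec:forest}), we find an elimination forest of depth $\poly(1/\eps)$ for all but an $\eps$-fraction of the edges, using $O(\log N)+\poly(1/\eps)$ bits of space.

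\item For $K_h$-minor-free \MaxSAT{} (Section~\ref{sec:sat}), we compute $(1-\eps)$-approximate assignments in space $O(\log N)+\poly(1/\eps)$ and time $2^{\poly(1/\eps)}N^{O(1)}$. This is our main result, Theorem~\ref{thm:main}. The space remains logarithmic even when $1/\eps$ is a sufficiently small power of $\log N$.

\item The exponent $C$ is very large, and we have not optimized it. For \textsc{Planar} \MaxrSAT{} with $r\ge2$ (Section~\ref{sec:planar}), we therefore also give a scheme with time $N^{O((\log r)/\eps)}$ and space $O(\eps^{-1}\log^2N)$. Its bounds are at least as good as those of~\cite{BR} however small $\eps$ is.
\end{itemize}

\section{Preliminaries}
Logarithms are binary, and $[n]=\{1,\dots,n\}$. We may assume that $1/\eps$ is an integer. Multigraphs have no loops and are given as edge lists, and edges are counted with multiplicity. A rooted forest on the vertices of $G$ \emph{covers} an edge if one end of the edge is an ancestor of the other. It is an \emph{elimination forest} if it covers every edge. Its \emph{depth} is the largest number of vertices on a root-to-leaf path.

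\subsection{Composing Procedures}
Intermediate outputs are never stored. A bit of such an output is recomputed whenever it is needed, so the space bounds of composed procedures add up. A halting algorithm with $S\ge\log N$ bits of space runs in time $2^{O(S)}$. Until Section~\ref{sec:planar}, we therefore only account for space.

\subsection{Minor-Free Graphs}
\begin{proposition}[Mader~\cite{Mader}]\label{prop:mader}
For each $h$ there is an integer $a\ge1$ such that every nonempty simple $K_h$-minor-free graph has a vertex of degree at most $a$.
\end{proposition}
We fix this $a$. Deleting such vertices one at a time orients the graph with outdegrees at most $a$. In particular, it has at most $a$ times as many edges as vertices. The following consequence is standard.

\begin{lemma}\label{lem:sparse}
Let $G$ be $K_h$-minor-free and $Y\subseteq V(G)$. If $P_1,\dots,P_p$ are disjoint connected subsets of $V(G)\setminus Y$, each with at least $h$ distinct neighbors in $Y$, then $p\le a|Y|$.
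\end{lemma}
\begin{proof}
Build a simple minor of $G$ on the vertex set $Y$, starting with no edges and processing the $P_i$ in turn. The minor contains no $K_h$, so two neighbors of $P_i$ are not yet adjacent. Add the edge between them by contracting $P_i$ into one of them. The final minor has $p$ edges.\qed
\end{proof}

\subsection{Expanders and Hash Functions}
\begin{proposition}[Margulis, Gabber and Galil; see {\cite[Theorem~8.2]{HLW}}]\label{prop:gg}
For $s\ge1$, consider the eight permutations of $\mathbb Z_s^2$ that map $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. The average of their matrices has norm at most $5\sqrt2/8$ on the vectors with sum zero.
\end{proposition}

\begin{proposition}[Sinclair and Jerrum~\cite{SJ}]\label{prop:cheeger}
Consider a finite reversible Markov chain in its stationary distribution. Suppose that for each nonempty set $S$ of measure at most $1/2$, the probability of leaving $S$ in one step, conditioned on being in $S$, is at least $\Phi$. Then the second largest eigenvalue is at most $1-\Phi^2/2$.
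\end{proposition}

We also use a standard family of hash functions with short descriptions.

\begin{lemma}\label{lem:color}
There is a distribution on colorings $\chi:[n]\to\{0,1\}$ such that $\Pr[\chi(z)=0,\ \chi(z')=1]\ge1/8$ for all $z\ne z'$. Each coloring is described by $O(\log\log(n+4))$ bits and can be evaluated in logarithmic space.
\end{lemma}
\begin{proof}
Pick one of the first $2\lceil\log n\rceil$ primes $p$ at random. At most $\log n$ primes divide $z-z'$, so $z\not\equiv z'\pmod p$ with probability at least $1/2$. Let $\chi(z)$ be a random affine function over $\mathbb F_2$ of the binary digits of $z\bmod p$. Distinct residues receive independent uniform colors.\qed
\end{proof}

\section{Elimination Forests}\label{sec:forest}
In this section, we describe a process that alternates between clustering a multigraph and removing the vertices of large degree from each cluster. We prove that $\poly(1/\eps)$ steps remove almost everything. Composing the steps directly would cost $O(\log N)$ bits for each of them. We avoid this by simulating the process with short walks.

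Let $G=(V,E)$ be a $K_h$-minor-free multigraph with $V=[n]$. Isolated vertices can be made roots of the forest, so assume there are none. Let $d(v)$ be the least perfect square that is at least $\deg(v)$. Then $d(v)\le2\deg(v)$. We give $v$ a set of $d(v)$ \emph{darts}, identified with $\mathbb Z_s^2$ for $s=\sqrt{d(v)}$, and call $v$ their \emph{tail}. The first $\deg(v)$ of them are the ends at $v$ of the incident edges, in input order. For such a dart $\alpha$, the other end of its edge is denoted $\bar\alpha$. For the remaining darts, $\bar\alpha=\alpha$. Put $\vol(S)=\sum_{v\in S}d(v)$ and $\mu=\vol(V)\le4|E|$.

Let $\beta$ be the largest power of two that is at most $\eps/20$, and define
\begin{gather*}
\theta=\frac1{12a},\qquad c=1+32a\lceil\log(25a)\rceil,\qquad
\beta_h=\beta,\quad\beta_{k-1}=\beta_k^{4c+4}\ \ (k\in[h]),\\
\eta_0=\beta_0/2,\qquad M=\eta_0^{-c},\qquad\delta=\frac{\beta}{8aM^2}.
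\end{gather*}
The numbers $1/\eta_0$, $M$ and $1/\delta$ are $\poly(1/\eps)$. Below, $\eta$ is always a power of two in $[\eta_0,1/2]$. Hence $\eta^{-c}\le M$ and $\delta\le\theta\eta/4$.

Given a probability vector $p$ and an \emph{offset} $\omega\in[0,1/2)$, the \emph{rounding} of $p$ is $\hat p(z)=\delta\lfloor p(z)/\delta+\omega\rfloor$. It satisfies
\begin{equation}\label{eq:round}
|\hat p(z)-p(z)|<\delta,\qquad
p(z)\ge\delta\ \Longrightarrow\ \hat p(z)>0\ \Longrightarrow\ p(z)>\delta/2.
\end{equation}
In particular, $\hat p$ has at most $2/\delta$ nonzero entries.

\subsection{Merging and Peeling}
During the process, each vertex is \emph{present} or \emph{removed}, and some edges are \emph{cut}. An edge is \emph{live} if it is not cut and both of its ends are present. For disjoint sets $S$ and $S'$, let $e(S,S')$ count the live edges between them. The set $V$ is partitioned into \emph{clusters}, each with a distinguished vertex called its \emph{hub}. Each vertex $v$ also has a list $\pi(v)$ of vertices. Initially all vertices are present, no edge is cut, the clusters are singletons and the lists are empty.

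There are two kinds of steps. Each begins by labeling the darts with elements of $V\cup\{\bot\}$. For a cluster $C$, let $p_C$ be the distribution of the label of a uniformly random dart with tail in $C$, and let $\hat p_C$ be its rounding with the offset $\omega$ of the step.

\begin{description}
\item[$\Merge(\eta,\omega,\chi)$.]
If $\alpha$ belongs to a live edge between different clusters, label it with the hub of the cluster at the other end. Label all other darts $\bot$. For each cluster $C$, let $z^*$ be the least vertex maximizing $\hat p_C$ over $V$. The cluster \emph{proposes} to the cluster $C^*$ with hub $z^*$ if
\[
\hat p_C(z^*)\ge\theta\,(1-\hat p_C(\bot)+\eta).
\]
The right side is positive, so in this case $z^*$ does occur as a label. The proposal is \emph{accepted} if $\chi$ colors the hub of $C$ with $0$ and $z^*$ with $1$. Every cluster $C$ whose proposal is accepted joins $C^*$, which keeps its hub.

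\item[$\Peel(\omega)$.]
Label each dart with its tail. Cut all live edges between different clusters. For each cluster $C$ of present vertices, let $Y_C=\{z:\hat p_C(z)>0\}$. Each $v\in C$ appends the elements of $Y_C$ to $\pi(v)$ in increasing order, stopping after $v$ if $v\in Y_C$. Then remove the vertices of all the sets $Y_C$, and split all clusters into singletons.
\end{description}
An \emph{$\eta$-phase} consists of $32a\log(1/\eta)$ \Merge{} steps with parameter $\eta$, followed by one \Peel{} step. The \emph{clusters of the phase} are those at the start of its \Peel{} step.

The offsets will later be chosen to suit the simulation. For now, an adversary announces the offset at the start of each step. A \emph{strategy} chooses the parameter of each phase, the colorings and the time to stop, based on everything announced so far.

\begin{lemma}\label{lem:phase}
The following statements hold for an $\eta$-phase.
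\begin{enumerate}
\item For any offsets and colorings, at the start of every step, every cluster $C$ and every $S\subseteq C$ not containing its hub satisfy $\vol(S)\le\eta^{-c}\,e(S,C\setminus S)$.
\item There is a strategy under which the phase cuts at most $\eta\mu$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq V$, let $\nu(S)$ be $\eta\vol(S)$ plus the number of darts with tail in $S$ that belong to live edges between different clusters. Merging cannot increase $\nu(S)$. Let $w(C)$ be the maximum of $e(C,C')$ over the other clusters $C'$, or $0$ if there are none.

\textbf{Weights of proposals.}
In a \Merge{} step, put $f=\nu(C)/\vol(C)=1-p_C(\bot)+\eta$. Then $2\delta\le\theta f/2$. If $C$ proposes, \eqref{eq:round} gives $p_C(z^*)\ge\theta f-2\delta\ge\theta f/2\ge2\delta$. It also gives $p_C(z)\le p_C(z^*)+2\delta$ for all $z\in V$. Therefore
\begin{equation}\label{eq:propose}
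\nu(C)\le24a\,e(C,C^*)\qquad\text{and}\qquad w(C)\le2e(C,C^*).
\end{equation}
If $C$ does not propose, then $p_C(z)\le\theta f+2\delta$ for all $z\in V$, so $w(C)\le2\theta\nu(C)$.

\textbf{Expansion.}
We prove that after $i$ \Merge{} steps, $\nu(S)\le(25a)^ie(S,C\setminus S)$ whenever $S\subseteq C$ avoids the hub. Since $\nu(S)\ge\eta\vol(S)$, the first statement then follows from the choice of $c$. For $i=0$, the set $S$ is empty.

Assume the bound holds with factor $L\ge1$ before a step in which $C_1,\dots,C_p$ join $C_0$ to form $C$. Let $\nu$ refer to the state before the step, and let $S\subseteq C$ avoid the hub. Put $S_j=S\cap C_j$ and $x_j=e(S_j,C_j\setminus S_j)$. For $j\ge1$, put $y_j=e(S_j,C_0\setminus S_0)$. If $S_j$ avoids the hub of $C_j$, as it does for $j=0$, then $\nu(S_j)\le Lx_j$. Otherwise $C_j\setminus S_j$ avoids that hub, and by~\eqref{eq:propose},
\begin{align*}
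\nu(S_j)\le24a\,e(C_j,C_0)
&\le24a\bigl(\nu(C_j\setminus S_j)+y_j+e(S_j,S_0)\bigr)\\
&\le24a\bigl(Lx_j+y_j+e(S_j,S_0)\bigr).
\end{align*}
Moreover, $\sum_{j\ge1}e(S_j,S_0)\le\nu(S_0)\le Lx_0$. Summing over $j$ gives
\[
\nu(S)\le25aL\Bigl(\sum_{j\ge0}x_j+\sum_{j\ge1}y_j\Bigr)\le25aL\,e(S,C\setminus S).
\]

\textbf{Progress.}
By the first statement, each cluster is connected by live edges. Contracting the clusters thus gives a minor of $G$. Let $B$ count the live edges between different clusters. An orientation of the underlying simple graph with outdegrees at most $a$ shows that $\sum_Cw(C)\ge B/a$.

Suppose that $B>\eta\mu$. The clusters that do not propose contribute at most $2\theta(2B+\eta\mu)\le B/(2a)$ to this sum. By~\eqref{eq:propose}, the sum of $e(C,C^*)$ over the proposing clusters is at least $B/(4a)$. By Lemma~\ref{lem:color}, for some $\chi$ the sum over the accepted proposals is at least $B/(32a)$. Accepted proposals go from color $0$ to color $1$, so this sum counts no edge twice. Hence the step multiplies $B$ by at most $1-1/(32a)$. As $B\le\mu$ initially and $B$ never increases, $32a\log(1/\eta)$ steps bring it to at most $\eta\mu$.\qed
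\end{proof}

Since clusters are connected by live edges, removed vertices remain singletons. Applying the first statement to $C\setminus\{z\}$, where $z$ is the hub of $C$, gives
\begin{equation}\label{eq:hub}
\vol(C)\le(M+1)d(z)\le2Md(z).
\end{equation}
We have $\delta\le1/(2M)$. By~\eqref{eq:round}, no hub of a cluster of a phase is present after that phase.

\subsection{Scheduling the Phases}
The number of edges that a phase may cut is much larger than the volume that it is guaranteed to remove. Our bounds therefore do not allow us simply to repeat one kind of phase. Instead, we schedule phases so that the remaining components acquire many removed neighbors, and then apply Lemma~\ref{lem:sparse}.

\begin{definition}[Pieces and anchors]
Between phases, a \emph{piece} is a connected component of the graph of present vertices and live edges. An \emph{anchor} of a piece is a vertex that is joined to it by an uncut edge and was removed before the two most recent phases.
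\end{definition}

\begin{lemma}\label{lem:run}
For $0\le k\le h$, there is a strategy, called a \emph{$k$-run}, with the following properties when started in any state between phases.
\begin{enumerate}
\item It performs at least $2$ and at most $2\beta_0^{-k}$ phases.
\item It cuts at most $\beta_k\mu$ edges.
\item At its end, the pieces that have fewer than $k$ anchors removed during the run have total volume at most $\beta_k\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
All phases use the strategy of Lemma~\ref{lem:phase}. A $0$-run consists of two $(\beta_0/2)$-phases. For $k\ge1$, put $R=\beta_k^{-2c-2}$, so that $\beta_{k-1}=R^{-2}$. A $k$-run starts with one $(\beta_k/2)$-phase. It then performs $(k-1)$-runs, which we call subruns. It stops after the first subrun that removes volume at most $\mu/R$.

\textbf{Phases and cut edges.}
The total volume is $\mu$, so there are at most $R$ subruns. Since $2R\le1/\beta_0$, the number of phases is at most $1+2R\beta_0^{-(k-1)}\le2\beta_0^{-k}$. The subruns together cut at most $R\beta_{k-1}\mu=\mu/R$ edges. The whole run cuts at most $\beta_k\mu/2+\mu/R\le\beta_k\mu$ edges.

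\textbf{Gaining an anchor.}
Call a vertex \emph{early} if it was removed during the run but before the last subrun. Let $S$ be the union of the final pieces that have no uncut edge to an early vertex. Let $E_S$ consist of the edges with exactly one end in $S$ that were live and inside a cluster just before the first \Peel{} step of the run. The set $S$ contains no hub of those clusters. Summing Lemma~\ref{lem:phase}(1) over them gives
\[
\vol(S)\le(2/\beta_k)^c|E_S|\le\beta_k^{-2c}|E_S|.
\]
The first phase cuts no edge of $E_S$, and the subruns cut at most $\mu/R$ of them. Consider an edge of $E_S$ that is never cut. Its end outside $S$ was removed during the run, because $S$ is a union of final pieces. That end is not early, so it was removed in the last subrun. There are at most $\mu/R$ such edges. Thus $\vol(S)\le2\beta_k^2\mu\le\beta_k\mu/2$.

Every piece outside $S$ has an uncut edge to an early vertex. This vertex is an anchor, since the last subrun has at least two phases. All pieces, except for some of total volume at most $\beta_{k-1}\mu\le\beta_k\mu/2$, also have $k-1$ anchors removed during the last subrun. These are not early, and the third property follows.\qed
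\end{proof}

An $h$-run has at most $T=2\beta_0^{-h}(1+32a\log(1/\eta_0))=\poly(1/\eps)$ steps. The next lemma shows that it produces the structure we want.

\begin{lemma}\label{lem:ideal}
After an $h$-run from the initial state, the present vertices have volume at most $2\beta\mu$. The list of each removed vertex ends with that vertex. If an uncut edge joins two removed vertices, then one of their lists is a prefix of the other.
\end{lemma}
\begin{proof}
\textbf{Pieces are small compared with their anchors.}
Let $y$ be an anchor of a final piece $P$, removed in phase $i$, and let $yv$ be an uncut edge with $v\in P$. Write $C_j$ for the cluster of phase $j$ containing $v$. The edge was not cut in phase $i$, so $y\in C_i$. By~\eqref{eq:round}, $d(y)>\delta\vol(C_i)/2$.

After phase $j$, every live edge lies inside a cluster of that phase. Hence $C_{j+1}\subseteq C_j$ and $P\subseteq C_j$. The hub $z$ of $C_{j+1}$ survived phase $j$, so $d(z)<\delta\vol(C_j)$. By~\eqref{eq:hub}, $\vol(C_{j+1})\le2M\delta\vol(C_j)$. Phase $i+2$ exists by the definition of an anchor, and so
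\[
\vol(P)\le(2M\delta)^2\vol(C_i)\le8M^2\delta\,d(y)=(\beta/a)\,d(y).
\]

\textbf{Bounding the remaining volume.}
For $s>0$, let $Y_s$ be the set of removed vertices $y$ with $(\beta/a)d(y)\ge s$. A piece of volume at least $s$ has all its anchors in $Y_s$. By Lemma~\ref{lem:sparse}, at most $a|Y_s|$ such pieces have $h$ or more anchors. The pieces with at least $h$ anchors therefore have total volume at most $\int_0^\infty a|Y_s|\,ds\le\beta\mu$. The other pieces have total volume at most $\beta\mu$ by Lemma~\ref{lem:run}.

\textbf{Comparing lists.}
A vertex appends itself when it is removed, and its list never changes afterwards. The ends of an uncut edge lie in the same cluster of every phase up to and including the first one that removes either of them. Their lists are equal before that phase. Let $u$ be the end removed in that phase, or the smaller end if both are removed. From then on, $\pi(u)$ is a prefix of the list of the other end.\qed
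\end{proof}

\subsection{Simulation in Small Space}
We represent the state by giving each dart a \emph{record} with three fields: the hub of the cluster of its tail, the list of its tail, and a flag. All flags are initially set. A \Peel{} step clears the flag of $\alpha$ if the records of $\alpha$ and $\bar\alpha$ have different hubs, or if the tail of $\alpha$ is removed. An edge is then live exactly when both its flags are set. A vertex is removed exactly when its list ends with itself.

In both kinds of steps, the label of $\alpha$ is determined by its tail and the records of $\alpha$ and $\bar\alpha$. The new record of $\alpha$ is determined by the same data, the parameters of the step, and the vector $\hat p_C$ of its cluster. Only this vector requires information from far away.

The \emph{simulation} starts from the same records and applies the same rules to each dart $\alpha$, except that $p_C$ is replaced by a distribution $\tilde p_\alpha$. To define it, put
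\[
Z=\max\{T,1/\delta\},\qquad\ell=Z^2,\qquad\lambda=2^{-\ell},\qquad t=1+8M^2\ell.
\]
Start a walk at $\alpha$ and repeat the following $t$ times.
\begin{enumerate}
\item Move among the darts with the current tail by applying $6\ell$ independent, uniformly random permutations from Proposition~\ref{prop:gg}.
\item Let $\alpha'$ be the current dart. If the simulated records of $\alpha'$ and $\bar\alpha'$ have equal hubs and both flags set, move to $\bar\alpha'$ with probability $1/2$.
\end{enumerate}
Then $\tilde p_\alpha$ is the exact distribution of the simulated label of the last dart. The simulation itself is thus deterministic. Darts with the same tail may come to hold different simulated records. We call a simulated record \emph{wrong} if it differs from the record in the exact process with the same steps and parameters.

\begin{lemma}\label{lem:error}
Suppose that a fraction $\zeta$ of the records is wrong before a step of a phase. There is an offset $\omega\in[0,1/2)$, which is a multiple of $\lambda$, such that for every choice of coloring the fraction $\zeta'$ of wrong records after the step satisfies $\zeta'+\lambda\le Z^7(\zeta+\lambda)$.
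\end{lemma}
\begin{proof}
Functions on darts carry the $L^2$ norm of the uniform probability measure, and $\mathbb E$ denotes the average over darts $\alpha$. Write $p_\alpha$ for the exact vector $p_C$ of the cluster of $\alpha$. Let $p'_\alpha$ be the distribution produced by the walk when it consults the exact records.

\textbf{Mixing with exact records.}
Let $J$ average a function over the darts with the same tail, and let $\Pi$ average it over the darts of the same cluster. Let $A$ and $Q$ be the transition matrices of parts 1 and 2 of the walk, with exact records. Then $J$, $\Pi$ and $Q$ are orthogonal projections, and $\Pi Q=\Pi$. Since $(5\sqrt2/8)^6<1/2$, we have $\|A-J\|\le\lambda$. All these operators have norm at most $1$, so $\|(AQ)^t-(JQ)^t\|\le t\lambda$.

The operator $JQJ$ is positive semidefinite and vanishes on the kernel of $J$. On functions of the tail, it is the Markov chain that moves from $u$ to another vertex $v$ of the same cluster with probability $e(\{u\},\{v\})/(2d(u))$. On each cluster, this chain is reversible with stationary measure proportional to $d$. One side of any bipartition of a cluster avoids the hub. By Lemma~\ref{lem:phase}(1), Proposition~\ref{prop:cheeger} therefore applies with $\Phi=1/(2M)$. Using $(JQ)^t=(JQJ)^{t-1}Q$, we obtain
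\[
\|(JQ)^t-\Pi\|\le\bigl(1-1/(8M^2)\bigr)^{t-1}\le\lambda.
\]
Let $g_z$ be the indicator of the darts with exact label $z$. As $\sum_z\|g_z\|^2=1$,
\[
\mathbb E\sum_z\bigl(p'_\alpha(z)-p_\alpha(z)\bigr)^2
=\sum_z\bigl\|((AQ)^t-\Pi)g_z\bigr\|^2\le(t+1)^2\lambda^2.
\]
In particular, $\mathbb E\|p'_\alpha-p_\alpha\|_\infty\le(t+1)\lambda$.

\textbf{The effect of wrong records.}
Call $\alpha$ \emph{bad} if the record of $\alpha$ or of $\bar\alpha$ is wrong. At most a $2\zeta$-fraction of the darts is bad. Run the walks for the exact and the simulated records from the same uniformly random dart, with the same random choices. They return the same label unless the exact walk is at a bad dart at the start of some execution of part 2, or at its end. The exact walk is uniformly distributed at all times, so this has probability at most $2(t+1)\zeta$. With $\Delta_\alpha=\|\tilde p_\alpha-p_\alpha\|_\infty$, it follows that
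\[
\mathbb E\,\Delta_\alpha\le(t+1)(\lambda+2\zeta).
\]

\textbf{Choosing the offset.}
Pick $\omega$ uniformly among the $1/(2\lambda)$ multiples of $\lambda$ in $[0,1/2)$. Fix $\alpha$ and a label $z$. If $\Delta_\alpha/\delta<1/2$, the offsets for which $p_\alpha(z)$ and $\tilde p_\alpha(z)$ round differently lie in a single interval of length at most $\Delta_\alpha/\delta$. They have probability at most $2\Delta_\alpha/\delta+2\lambda$. This bound is trivial when $\Delta_\alpha/\delta\ge1/2$.

At most $4/\delta$ labels have mass above $\delta/2$ in one of the two vectors, and all other labels round to zero in both. So the roundings of $p_\alpha$ and $\tilde p_\alpha$ differ with probability at most $8\delta^{-2}(\Delta_\alpha+\lambda)$. If they agree and $\alpha$ is not bad, the new record of $\alpha$ is correct for every coloring. Hence some offset gives
\[
\zeta'+\lambda\le2\zeta+\lambda+8\delta^{-2}\bigl((t+1)(\lambda+2\zeta)+\lambda\bigr)
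\le18(t+1)\delta^{-2}(\zeta+\lambda).
\]
Finally, $18(t+1)\delta^{-2}\le180M^2\ell\delta^{-2}\le Z^7$, because $Z\ge1/\delta\ge\max\{180,M\}$.\qed
\end{proof}

A \emph{script} is a sequence of at most $T$ steps with their parameters, in which the offsets are multiples of $\lambda$ and the colorings come from Lemma~\ref{lem:color}. Since $T\log\log(n+4)\le T^2+(\log\log(n+4))^2$, a script fits in $O(\log N)+\poly(1/\eps)$ bits. The simulation is defined for every script, and its lists have length at most $D=2T/\delta$.

\begin{lemma}\label{lem:space}
Given a script and a dart $\alpha$, one can output the final simulated record of $\alpha$ using $O(\log N)+\poly(1/\eps)$ bits of space.
\end{lemma}
\begin{proof}
\textbf{Addresses.}
A \emph{move} is one of the eight permutations of Proposition~\ref{prop:gg}, or the map $\alpha'\mapsto\bar\alpha'$. Each move can be computed in $O(\log N)$ space by counting in the edge list. We store $\alpha$ once. Any other dart is represented by an \emph{address}, a sequence of moves that leads to it from $\alpha$. A vertex is represented by an address of one of its darts.

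To compare two vertices, to color a vertex or to print it, we replay the addresses from $\alpha$. This takes $O(\log N)$ bits of scratch space, apart from a counter into the address. It makes no recursive calls, so all levels of the recursion below share the same scratch space.

\textbf{Recursion.}
We compute the record of a dart after $i$ steps from records after $i-1$ steps. The records needed belong to darts at most $t(6\ell+1)+1$ moves away. Every vertex occurring in a record or a label is the tail of a dart visited by the recursion. All addresses therefore have length at most $T(t(6\ell+1)+1)=\poly(1/\eps)$.

A walk is specified by a string of $t(18\ell+1)$ random bits. To compute a rounded distribution, enumerate these strings. For each one, find the resulting label, and use a second enumeration to count the strings giving the same label. Keep the label and its rounded probability if the latter is nonzero and the label has not been kept already. At most $2/\delta$ labels are kept.

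A call thus stores $O(D)$ addresses, $O(1/\delta)$ numbers of $\poly(1/\eps)$ bits, and two strings. The recursion has depth at most $T$, so the whole stack takes $\poly(1/\eps)$ bits.\qed
\end{proof}

The algorithm need not follow the strategy of Lemma~\ref{lem:run} itself. It can try every script and keep the best result.

\begin{theorem}\label{thm:forest}
Fix $h$. Given a $K_h$-minor-free multigraph $G=(V,E)$ and $0<\eps<1$, one can compute a rooted forest on $V$ of depth $\poly(1/\eps)$ that covers all but at most $\eps|E|$ edges, using $O(\log N)+\poly(1/\eps)$ bits of space.
\end{theorem}
\begin{proof}
\textbf{The forest of a script.}
If more than half of the darts of $v$ hold the same final simulated list, and this list ends with $v$, let $\tilde\pi(v)$ be that list. Otherwise let $\tilde\pi(v)=(v)$. Distinct vertices get distinct lists. The parent of $v$ is the vertex $u$, if there is one, for which $\tilde\pi(u)$ is a proper prefix of $\tilde\pi(v)$ of greatest length. This defines a forest of depth at most $D$. It covers an edge exactly when the list of one end is a prefix of the list of the other.

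By Lemma~\ref{lem:space}, we can compute parents and count uncovered edges within the space bound, using a constant number of loops over vertices, darts and edges. Enumerate all scripts, and output the forest of one that leaves the fewest edges uncovered.

\textbf{Some script is good.}
Perform an $h$-run from the initial state, with each offset supplied by Lemma~\ref{lem:error}. This is allowed, because the strategy works against any offsets. It yields a script. Initially no record is wrong, so the final fraction of wrong records is at most
\[
Z^{7T}\lambda\le Z^{7Z}2^{-Z^2}\le1/Z\le\beta,
\]
where we used $8\log Z\le Z$. The vertices at which at least half of the records are wrong thus have volume at most $2\beta\mu$. Every other removed vertex $v$ has $\tilde\pi(v)=\pi(v)$.

By Lemma~\ref{lem:ideal}, an uncovered edge is cut, or has a present end, or has an end with at least half of its records wrong. The number of such edges is at most $\beta\mu+2\beta\mu+2\beta\mu\le20\beta|E|\le\eps|E|$.\qed
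\end{proof}

\section{Minor-Free \MaxSAT{}}\label{sec:sat}
In this section, we prove the main theorem by way of \MaxCSP{}. An instance of that problem consists of a multigraph $G=(V,E)$, an integer $q\ge2$, and for each edge a table of the pairs of values in $[q]$ that are allowed at its ends. We seek a map $V\to[q]$ that satisfies as many edges as possible.

The natural recursion over an elimination forest stores a counter of $\log N$ bits at every level. The next lemma rounds these counters so that their lengths telescope.

\begin{lemma}\label{lem:solve}
Given a \MaxCSP{} instance and an elimination forest of depth at most $D$ for it, one can compute an assignment whose value is within $\eps|E|$ of the optimum, using $O(\log N+D\log(qD/\eps))$ bits of space.
\end{lemma}
\begin{proof}
Charge each edge to its deeper end, and let $n_v$ count the edges charged to the subtree of $v$. A vertex with $n_v=0$ has no incident edges, so we give it any value and ignore it. Put $\xi=\eps/(2D^2)$. For an integer $s\ge0$, let $\lfloor s\rfloor_v$ be $s$ rounded down to a multiple of $\lceil\xi n_v\rceil$. This loses less than $\xi n_v$.

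\textbf{Estimating optima.}
Let $\sigma$ assign values to $v$ and its ancestors. Let $\opt(v,\sigma)$ be the largest number of edges charged to the subtree of $v$ that an extension of $\sigma$ satisfies. Compute $\Est(v,\sigma)$ as follows, where $\sigma y$ extends $\sigma$ by giving $u$ the value $y$.
\begin{enumerate}
\item Let $s$ be the number of edges charged to $v$ itself that $\sigma$ satisfies.
\item For each child $u$ of $v$ in increasing order, first set $s\gets\lfloor s\rfloor_u$, and then set $s\gets s+\max_{y\in[q]}\Est(u,\sigma y)$.
\item Return $\lfloor s\rfloor_v$.
\end{enumerate}
Without rounding, this is the exact recurrence for $\opt$. A call loses at most $\xi n_v$, plus, for each child $u$, at most $\xi n_u$ and the largest loss of a call at $u$. By induction, with $u$ ranging over the subtree of $v$,
\begin{equation}\label{eq:est}
0\le\opt(v,\sigma)-\Est(v,\sigma)\le2\xi\sum_un_u\le2\xi Dn_v.
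\end{equation}

\textbf{Space.}
We store the name of the current vertex only. Its ancestors, its next sibling and the numbers $n_u$ are recomputed in shared scratch space. While a call at $v$ waits for a child $u$, it keeps $y$, the sum $s$ and the running maximum. The last two are multiples of $\lceil\xi n_u\rceil$ and are at most $n_v$. We store their quotients by $\lceil\xi n_u\rceil$ in a self-delimiting code. The waiting call then occupies $O(\log(n_v/n_u)+\log(q/\xi))$ bits. Along a path, these terms sum to $O(\log N+D\log(q/\xi))$.

\textbf{Computing an assignment.}
Going down from the roots, give each $v$ the least value that maximizes $\Est$ at $v$, given the values of its ancestors. To output the value of $v$, recompute these choices along the path from its root. This takes $O(D\log q)$ further bits. By~\eqref{eq:est}, the choice at $v$ lowers the best value still attainable by at most $2\xi Dn_v$. The total loss is at most $2\xi D^2|E|=\eps|E|$.\qed
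\end{proof}

\begin{corollary}\label{cor:csp}
Fix $h$. For \MaxCSP{} on $K_h$-minor-free multigraphs, one can compute an assignment whose value is within $\eps|E|$ of the optimum, using $O(\log N)+\poly(1/\eps)\log q$ bits of space.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:forest} with $\eps/2$, discard the uncovered edges, and apply Lemma~\ref{lem:solve} with $\eps/2$.\qed
\end{proof}

It remains to handle large weights and long clauses. Standard scaling and perturbation arguments do this without adding edges to the incidence graph.

\begin{theorem}\label{thm:main}
Fix $h$. For any $0<\eps<1$ and any weighted CNF formula of length $N$ whose incidence graph is $K_h$-minor-free, one can deterministically compute a $(1-\eps)$-approximate assignment in time $2^{\poly(1/\eps)}N^{O(1)}$ using $O(\log N)+\poly(1/\eps)$ bits of space.
\end{theorem}
\begin{proof}
Delete empty clauses, tautologies and repeated literals within a clause. It suffices to approximate the remaining formula. Let it have $m$ clauses and total weight $W>0$. A random assignment shows that its optimum is at least $W/2$. Put $\gamma=\eps/6$ and $q=\gamma^{-2}$.

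\textbf{Shortening the weights.}
Let the largest weight have $b$ binary digits, and put $j=\max\{0,b-1-\lceil\log(m/\gamma)\rceil\}$. Set the lowest $j$ digits of every weight to zero. This removes total weight at most $\gamma2^{b-1}\le\gamma W$. The weight of each clause $C$ is now $2^jw_C$ for an integer $w_C\le4m/\gamma$.

\textbf{Shortening the clauses.}
Keep only the first $q$ literals of each longer clause. To bound the loss, take an assignment that was optimal before this change, and flip each variable independently with probability $\gamma$. An unchanged clause that was satisfied becomes false with probability at most $\gamma$. In a shortened clause, the literals are independent and each is true with probability at least $\gamma$. Such a clause is false with probability at most $(1-\gamma)^q\le e^{-1/\gamma}\le\gamma$. So the optimum drops by at most $\gamma W$. Neither of the two shortening steps increases the value of any assignment.

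\textbf{Building a \MaxCSP{} instance.}
The vertices are the variables and the clauses, and the domain is $[q]$. A variable is read as true when its value is $1$. For the $i$th literal of a clause $C$, put $w_C$ parallel edges between $C$ and the variable of that literal. These edges are satisfied when $C$ has value $i$ and the literal is true.

Given values of the variables, the best value for $C$ satisfies $w_C$ edges if the clause is true, and none otherwise. Thus the instance represents the shortened formula exactly, with weights divided by $2^j$. Its underlying simple graph is a subgraph of the incidence graph, and $|E|\le qW/2^j$. The instance has length $(N/\eps)^{O(1)}$ and can be produced in space $O(\log(N/\eps))$.

\textbf{Computing the assignment.}
Apply Corollary~\ref{cor:csp} with accuracy $\gamma/q$, and output the truth values of the variables. This loses weight at most $2^j(\gamma/q)|E|\le\gamma W$. The three losses sum to at most $3\gamma W=\eps W/2$, which is at most $\eps$ times the optimum. The space used is $O(\log N)+\poly(1/\eps)$, and the time bound follows from it.\qed
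\end{proof}

\begin{remark}
Under the Exponential Time Hypothesis, the additive term cannot be made $o(\eps^{-1/2})$, even for unweighted planar 3-CNF formulas. Taking $\eps=1/(m+1)$ would then decide satisfiability of such formulas with $m$ clauses in time $2^{o(\sqrt m)}$. By Lichtenstein's quadratic reduction~\cite{Lichtenstein} and the sparsification lemma~\cite{IPZ}, this contradicts the hypothesis.
\end{remark}

\section{\textsc{Planar} \MaxrSAT{}}\label{sec:planar}
In this section, we treat planar formulas when $\eps$ is too small for Theorem~\ref{thm:main} to be useful. We apply Baker's method inside the clusters of a single phase, where distances are short.

\begin{proposition}[Robertson and Seymour~\cite{RS3,RS2}; see also {\cite[Theorem~9]{DS}}]\label{prop:tw}
A planar graph of radius $\rho$ has treewidth at most $3\rho+1$. A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half of its vertices each.
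\end{proposition}

\begin{theorem}\label{thm:planar}
For any $r\ge2$ and $0<\eps<1$, one can compute $(1-\eps)$-approximate assignments for weighted \textsc{Planar} \MaxrSAT{} in time $N^{O((\log r)/\eps)}$ using $O(\eps^{-1}\log^2N)$ bits of space.
\end{theorem}
\begin{proof}
Put $\gamma=\eps/6$ and $k=1/\gamma$. We may assume $r\le N$. We may also assume $k\le N$, since exhaustive search meets the bounds otherwise. Build the \MaxCSP{} instance from the proof of Theorem~\ref{thm:main}, with $q=r$ and without shortening the clauses. With $W'=\sum_Cw_C$, it has at most $rW'$ edges.

\textbf{Computing clusters.}
Let $\eta$ be the largest power of two that is at most $\gamma/(4r)$. Perform the \Merge{} steps of one $\eta$-phase exactly, with $a=5$, $\delta=\theta\eta/4$ and all offsets zero. Lemma~\ref{lem:phase} applies, as its proof needs only $\delta\le\theta\eta/4$. In each step, try all colorings and keep the best one. A step is then a logarithmic-space transformation of the table of hubs, so all steps together take $O(\log(r/\eps)\log N)$ bits. Delete the edges between clusters. There are at most $\eta\mu\le\gamma W'$ of them.

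\textbf{Deleting layers.}
If all clusters have radius at most $\rho$ around their hubs, then after one step they have radius at most $3\rho+1$. The final radii are therefore $(r/\eps)^{O(1)}$. Savitch's midpoint recursion~\cite{Savitch} finds the distance of a vertex from its hub, within its cluster, in space $O(\log(r/\eps)\log N)$.

Put a clause at distance $i$ into class $\lfloor i/2\rfloor\bmod k$, and delete the class of least weight. The optimum drops by at most $\gamma W'$. Since the graph is bipartite, this deletes every $(2k)$th BFS layer of each cluster. Each remaining component lies within $2k$ consecutive layers. Contracting all earlier layers to a vertex shows that it is a subgraph of a planar graph of radius at most $2k$. It has treewidth $O(k)$ by Proposition~\ref{prop:tw}.

\textbf{Solving the components.}
Given a component, find a separator of size $O(k)$ as in Proposition~\ref{prop:tw} by exhaustive search. Try all $r^{O(k)}$ assignments to it, and solve the resulting components recursively, with the values on all earlier separators fixed. A component is specified by its least vertex and the separators on the stack. Membership in it can be tested in logarithmic space~\cite{Reingold}. To output the value of a variable, descend towards it, fixing the first optimal assignment at each separator.

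The recursion has depth $O(\log N)$ and stores $O(k\log N)$ bits per level. It makes $N^{O(1)}r^{O(k\log N)}=N^{O(k\log r)}$ calls, each taking time $N^{O(k)}$. An access to the graph costs $O(\log(r/\eps)\log N)=O(\log^2N)$ bits and time $N^{O(\log(r/\eps))}$. This gives the stated bounds. Shortening the weights and the two deletions lose at most $3\gamma W$ in total, which is at most $\eps$ times the optimum.\qed
\end{proof}

\end{document}
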